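\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\smc}{smc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Multicalibration Convergence Without Capacity:\\ An Exact Law for Convex Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniform convergence bounds for multicalibration error grow with the capacity of the predictor class, and they say nothing about a model that overfits. We show that, with the right estimator, capacity can be removed for convex learners. These include kernel machines, the Lasso, quantile regression and minimum-norm interpolation. The reason is an exact law. Split a dataset in general position by fair coins, train, and multiply each example's membership sign by the sign of its leave-one-out residual. The resulting signs are independent and uniform. For this statistic, the train--test discrepancy over any family of groups therefore has exactly the law of the Rademacher process of the groups, whatever the predictor class. We derive capacity-free sample complexities for estimating three quantities from the training labels: group-wise coverage, the multicalibration error of margin categories given unlabeled data, and smooth multicalibration error when noise is added to the training targets. For least squares with noisy targets, we also show that true calibration errors concentrate across training sets unless many residuals are small. For non-convex models, capacity is replaced by a count of local minima.
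\end{abstract}

\section{Introduction}

Machine learning predictors inform decisions about credit, medical care and bail, and they are expected to be reliable for every population group they serve. Multicalibration \cite{hkrr} makes this precise by asking that predictions agree with outcomes within each group of a specified family. A practitioner can measure such agreement only on a sample. This paper asks how large a training sample must be before it reveals the calibration of the predictor that was trained on it.

The standard answer is uniform convergence. Shabat et al.\ \cite{shabat} bound the sample size by the graph dimension of the predictor class. Rosenberg et al.\ \cite{rosenberg} obtain such bounds by reparametrizing sample complexities for Empirical Risk Minimization (ERM). Both answers predict that richer classes converge more slowly. In the experiments of \cite{rosenberg}, however, neural networks appeared to converge faster than Support Vector Machines (SVMs), which the authors attribute to loose capacity bounds. We ask whether capacity needs to enter at all.

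Sharper bounds for the usual estimator cannot settle this, because large models do overfit: their training residuals can be far smaller than their test residuals. We show that a convex learner nevertheless leaves one bit per example untouched by overfitting. That bit is the side of the target on which the prediction falls when the example is left out, and it can usually be read from a single fit. Statistics of these bits converge as though the training set were a fresh test set. The proof uses no bound on dimension, norm, margin or stability.

Our contributions are the following.

\begin{enumerate}
\item We prove an exact finite-sample law for the sides of a convex learner, and deduce two-sided Chernoff and Rademacher bounds in which the predictor class does not appear (Theorems~\ref{thm:main} and~\ref{thm:pop}).

\item We obtain capacity-free sample complexities for three notions of calibration (Section~\ref{sec:examples}). Group-wise coverage needs nothing beyond the training set. Mean multicalibration needs either unlabeled data, which handles the categories defined by the margin, or noise added to the targets, which handles all smooth weights.

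\item We bound the dispersion of true calibration errors across training sets, and we extend the law to local minima of non-convex objectives (Section~\ref{sec:eval}). We also show that the sign is the only function of the training residual whose average converges for all convex learners.
\end{enumerate}

\section{Background}\label{sec:background}

An example is a triple $z=(x,y,t)$ with features $x\in\mathcal X$, label $y$ and real \emph{target} $t$. The target is the value that the learner tries to fit, and $t=y$ unless we say otherwise. A population group $\g$ is a subset of $\mathcal X$, identified with its indicator. The family $\G$ of groups may overlap, and $\gamma>0$ is the least probability of a group under the data distribution $\D$. The learner need not see the groups. All quantities are assumed measurable, and $C$ denotes an absolute constant.

\begin{definition}[Convex Learner]\label{def:learner}
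Let $V$ be a vector space of real functions on $\mathcal X$. Fix:
\begin{itemize}
\item a convex penalty $\Omega:V\to(-\infty,\infty]$, lower semicontinuous on finite-dimensional subspaces;
\item for each example, a lower semicontinuous convex loss $\ell(\cdot,z):\R\to[0,\infty]$ with $\ell(t,z)=0$;
\item a convex tie-breaker $\Omega_0:V\to\R$, possibly zero.
\end{itemize}
Given examples $(z_i)_{i\in I}$, the learner minimizes
\[
J_I(f)=\Omega(f)+\sum_{i\in I}\ell(f(x_i),z_i)
\]
and returns the minimizer $f_I$ with least $\Omega_0$. We assume that $f_I$ exists, is unique, and has $J_I(f_I)<\infty$.
\end{definition}

A convex predictor class is imposed by setting $\Omega=\infty$ outside it. The squared, Huber and pinball losses qualify, as does the hinge loss with $t=\pm1$. A loss that is infinite away from $t$ gives minimum-norm interpolation. The logistic loss does not qualify, because it has no minimizer.

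Let $z_1,\dots,z_N$ be a dataset. A \emph{split} is a set $I\subseteq[N]$ of training indices, and the remaining examples form the test set. Put $\sigma_i(I)=1$ for $i\in I$ and $\sigma_i(I)=-1$ otherwise.

\begin{definition}[Side]
The dataset is in \emph{general position} if $f_I(x_i)\ne t_i$ whenever $i\notin I$. The \emph{side} of example $i$ under the split $I$ is then
\[
u_i(I)=\sgn\bigl(t_i-f_{I\setminus\{i\}}(x_i)\bigr)\in\{\pm1\}.
\]
\end{definition}

Thus the side is the sign of the residual for a test example, and of the leave-one-out residual for a training example. We say that $\D$ is in general position if i.i.d.\ datasets of every size almost surely are. This is automatic when the law of $t$ given $x$ has no atoms, because $f_I(x_i)$ does not depend on $t_i$ for $i\notin I$.

For an i.i.d.\ training sample $S$ of size $n$, we write $f_S$ for the trained predictor and $u_1,\dots,u_n$ for the sides of the training examples. A new example has side $u_S(z)=\sgn(t-f_S(x))$. The number of training examples in $\g$ is $n_\g$. The relative entropy between Bernoulli laws is $\kl(\cdot\|\cdot)$.

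\begin{definition}[Rademacher Complexity]
For a class $\mathcal A$ of functions of $z$, and independent uniform signs $s_i$,
\[
\Rad_n(\mathcal A)=\E\sup_{a\in\mathcal A}\Bigl|\frac1n\sum_{i=1}^n s_i\,a(z_i)\Bigr|.
\]
\end{definition}

We will apply this definition to groups and calibration weights, and never to the predictor class.

\section{Relating Calibration and Convexity}\label{sec:main}

We begin with a deterministic statement about all splits of one dataset.

\begin{theorem}\label{thm:main}
For every convex learner and every dataset in general position, the following hold.
\begin{enumerate}
\item[(a)] The map $I\mapsto\bigl(\sigma_i(I)\,u_i(I)\bigr)_{i\le N}$ is a bijection from the splits onto $\{\pm1\}^N$.
\item[(b)] For all functions $w_1,\dots,w_N:\{\pm1\}\to[0,1]$,
\begin{equation}\label{eq:identity}
\sum_{I\subseteq[N]}\ \prod_{i\in I}w_i(u_i(I))\prod_{i\notin I}\bigl(1-w_i(u_i(I))\bigr)=1.
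\end{equation}
\item[(c)] If $i\in I$ and the training residual $t_i-f_I(x_i)$ is nonzero, then its sign is $u_i(I)$.
\end{enumerate}
\end{theorem}

\textbf{Proof Ideas:} Given $s\in\{\pm1\}^N$, train on the whole dataset, but charge example $i$ only when its residual has sign $s_i$. This objective is still convex, because each loss is cut at its minimum. Let $I$ be the set of examples that are charged or fitted exactly at the optimum. That optimum is also $f_I$, and the split $I$ is mapped to $s$. The map is therefore onto, and hence a bijection. Identity \eqref{eq:identity} is affine in each weight, and at the extreme weights it reduces to (a). The full proof is in Appendix~\ref{app:main}. For kernel ridge regression, (a) restates a classical theorem on linear complementarity; see Section~\ref{sec:uso}.

\medskip
Suppose that the split is chosen by fair coins. By (a), for any family of groups, finite or infinite,
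\begin{equation}\label{eq:law}
\Bigl(\sum_{i\in I}\g(x_i)u_i(I)-\sum_{i\notin I}\g(x_i)u_i(I)\Bigr)_{\g\in\G}
\quad\text{has the same law as}\quad
\Bigl(\sum_{i=1}^N s_i\,\g(x_i)\Bigr)_{\g\in\G}.
\end{equation}
The right side does not involve the learner. A constant predictor, a linear model and an interpolating kernel machine all produce the same law for this discrepancy. Since \eqref{eq:law} is an equality, it gives matching upper and lower bounds.

Computing the sides rarely requires retraining. Part (c) handles nonzero residuals. Suppose instead that $f_I(x_i)=t_i$, and let $\alpha_i$ be a Lagrange multiplier, so that $f_I$ minimizes $J_{I\setminus\{i\}}(f)-\alpha_if(x_i)$. Comparing $f_I$ with $f'=f_{I\setminus\{i\}}$ gives
\[
\alpha_i\bigl(t_i-f'(x_i)\bigr)\ \ge\ J_{I\setminus\{i\}}(f_I)-J_{I\setminus\{i\}}(f')\ \ge\ 0 .
\]
So a nonzero multiplier has sign $u_i(I)$, as observed for quantile regression in \cite{gcc}. For a kernel interpolator $\sum_i\alpha_iK(x_i,\cdot)$, the sides are the signs of the coefficients.

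We now pass from a test set to the population.

\begin{theorem}\label{thm:pop}
Fix a convex learner and $\delta\in(0,1)$. Let $\D$ be in general position and let $S\sim\D^n$.
\begin{enumerate}
\item[(a)] Let $\g$ be a group and $E$ a set of (example, side) pairs. Let $\hat p$ be the fraction of the training examples in $\g$ with $(z_i,u_i)\in E$, and let $p=\Pr_{z\sim\D}[(z,u_S(z))\in E\mid x\in\g]$. With probability at least $1-\delta$, either $n_\g=0$ or
\[
\kl(\hat p\,\|\,p)\le\frac{\ln(6n^{3/2}/\delta)}{n_\g}.
\]
\item[(b)] Let $\mathcal A$ be a class of functions of $z$ with values in $[-1,1]$. With probability at least $1-\delta$,
\[
\sup_{a\in\mathcal A}\Bigl|\frac1n\sum_{i=1}^n a(z_i)u_i-\E_{z\sim\D}\,a(z)u_S(z)\Bigr|
\le4\Rad_n(\mathcal A)+4\sqrt{\frac{\ln(4\sqrt n/\delta)}{n}}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pop}. Up to a polynomial factor inside the logarithm, part (a) is the Chernoff bound for a fresh test set of the same size. Yet every example has been used for training.

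\subsection{Illustrative Examples}\label{sec:examples}

What the sides reveal depends on the targets. We consider three scenarios, each with a finite family $\G$. Throughout, $L=\ln(12n^{3/2}|\G|/\delta)$. The proofs are in Appendix~\ref{app:sec3}.

\begin{description}
\item[Scenario 1] The labels are continuous, and the practitioner has only the training set.
\item[Scenario 2] The labels are binary, and the practitioner also knows the distribution of the features.
\item[Scenario 3] The labels lie in $[0,1]$, and the practitioner adds noise to them before training.
\end{description}

\subsubsection{Scenario 1: Quantile Calibration}

The \emph{coverage} of $f_S$ on $\g$ is $\Pr[y<f_S(x)\mid x\in\g]$. A quantile predictor is calibrated on $\g$ when its coverage equals the nominal level.

\begin{corollary}\label{cor:coverage}
Suppose that the law of $y$ given $x$ has no atoms. For every convex learner, with probability at least $1-\delta$, all $\g\in\G$ with $n_\g\ge1$ satisfy
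\[
\Bigl|\Pr[y<f_S(x)\mid x\in\g]-\frac{\#\{i:x_i\in\g,\ u_i=-1\}}{n_\g}\Bigr|\le\sqrt{\frac{L}{2n_\g}}.
\]
Hence $O\bigl(\frac1{\gamma\epsilon^2}\log\frac{|\G|}{\gamma\epsilon\delta}\bigr)$ examples suffice for accuracy $\epsilon$.
\end{corollary}

The least frequent group still controls the sample size, as in \cite{rosenberg}, but the ERM sample complexity has disappeared. To tune hyperparameters over a grid of size $H$ on the same data, add $\ln H$ to $L$.

\subsubsection{Scenario 2: Margin Categories}

Let $t=y\in\{\pm1\}$, as for an SVM or a least-squares classifier with any kernel. The classifier $h$ predicts $\hat y\in\{\pm1\}$ when $\hat yf_S(x)>1$, and otherwise abstains. As in \cite{shabat,rosenberg}, the calibration error of the category $(\g,\hat y)$ is
\[
\mathrm c(h,\g,\hat y)=\hat y-\E[y\mid x\in\g,\ h(x)=\hat y].
\]
The frequency $q=\Pr[h(x)=\hat y\mid x\in\g]$ involves no labels, so the practitioner knows it. Let $\hat p$ be the fraction of the training examples in $\g$ that have label $\hat y$ and side $-\hat y$. Define $\hat{\mathrm c}(h,\g,\hat y)=2\hat y\,(1-\hat p/q)$.

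\begin{corollary}\label{cor:margin}
For every convex learner and every $\D$ in general position, with probability at least $1-\delta$, all categories with $qn_\g>0$ satisfy
\[
|\mathrm c(h,\g,\hat y)-\hat{\mathrm c}(h,\g,\hat y)|\le2\sqrt{\frac{2L}{q\,n_\g}}+\frac{4L}{q\,n_\g}.
\]
Hence $O\bigl(\frac1{\gamma\psi\epsilon^2}\log\frac{|\G|}{\gamma\psi\epsilon\delta}\bigr)$ labeled examples give accuracy $\epsilon$ on all categories with $q\ge\psi$.
\end{corollary}

For the hinge loss, this is a group-wise form of the support vector bounds of Campi and Garatti \cite{cg21,cg23}. Those bounds rest on compression. Corollary~\ref{cor:margin} also covers least squares, where every example affects the solution.

\subsubsection{Scenario 3: Smooth Multicalibration}

Let $y\in[0,1]$, which includes binary labels. Train on the \emph{dithered} targets $t=y+\xi$, where $\xi$ is independent and uniform on $[-1,1]$. This leaves the conditional mean unchanged and adds $1/3$ to the conditional variance. Let $h$ be $f_S$ clipped to $[0,1]$. The smooth calibration error of $h$ on $\g$ \cite{lowdegree} is
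\[
\smc(h,\g)=\sup_{w\in W}\ \E\bigl[\g(x)\,w(h(x))\,(y-h(x))\bigr],
\]
where $W$ is the set of $1$-Lipschitz maps $[0,1]\to[-1,1]$.

Each side now tells us whether an out-of-sample prediction exceeds a random threshold of known law. This is current status data \cite{gw}, from which the distribution of the predictions can be recovered. Put $k=\lceil n^{1/3}\rceil$, and let $W_k\subset W$ consist of the piecewise linear maps with knots at multiples of $1/k$. Define
\begin{align*}
a_w(z)&=\ind[0\le t\le1]\,\bigl(w'(t)(y-t)-w(t)\bigr),\\
\widehat{\smc}(\g)&=\max_{w\in W_k}\ \frac1n\sum_{i=1}^n\g(x_i)\bigl(w(0)\,y_i+(1-u_i)\,a_w(z_i)\bigr).
\end{align*}
The maximum is a linear program.

\begin{theorem}\label{thm:smooth}
For every convex learner trained on dithered targets and every law of $(x,y)$, with probability at least $1-\delta$,
\[
\max_{\g\in\G}\bigl|\smc(h,\g)-\widehat{\smc}(\g)\bigr|\le C\Bigl(n^{-1/3}+\sqrt{\frac{\ln(2|\G|/\delta)}{n}}\Bigr).
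\]
Hence $O(\epsilon^{-3}+\epsilon^{-2}\log(|\G|/\delta))$ examples suffice for accuracy $\epsilon$.
\end{theorem}

The estimator uses neither held-out nor unlabeled data, and it remains valid when $f_S$ interpolates every target.

\section{Evaluation}\label{sec:eval}

The experiments of \cite{rosenberg} retrain on many splits with varying demographics and examine the dispersion of calibration error. We study such dispersion analytically, through three questions.

\begin{description}
\item[Q1.] How does the composition of the training set affect the train--test discrepancy?
\item[Q2.] Does the dispersion of the true calibration error depend on capacity?
\item[Q3.] What remains for non-convex models and for other statistics?
\end{description}

\noindent\textbf{Q1.} \textit{How does the composition of the training set affect the train--test discrepancy?}

Place example $i$ in the training set with probability $\rho_i\in(0,1)$, independently, and let $b_i=\ind[i\in I]$. Substituting $w_i(u)=\rho_i+\theta_i\rho_i(1-\rho_i)u$ in \eqref{eq:identity} gives
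\[
\E\prod_{i=1}^N\bigl(1+\theta_i(b_i-\rho_i)u_i(I)\bigr)=1\qquad\text{for all }\theta\in[-1,1]^N.
\]
Comparing coefficients shows that the variables $(b_i-\rho_i)u_i(I)$ have mean zero and are uncorrelated. If the $N_\g$ members of $\g$ share the rate $\rho$, it follows that
\[
\E\Bigl(\frac{\sum_{i\in I}\g(x_i)u_i(I)}{\rho N_\g}-\frac{\sum_{i\notin I}\g(x_i)u_i(I)}{(1-\rho)N_\g}\Bigr)^2
=\frac1{\rho N_\g}+\frac1{(1-\rho)N_\g}.
\]
Only the group's own expected training and test counts enter. The architecture and the other groups do not.

\medskip
\noindent\textbf{Q2.} \textit{Does the dispersion of the true calibration error depend on capacity?}

For least squares with noisy targets, it can be bounded without reference to capacity. Let $k_\eta$ be the number of training residuals of absolute value at most $\eta$.

\begin{theorem}\label{thm:dispersion}
Consider a convex learner with the squared loss, for which every function of finite penalty takes values in $[0,1]$. Suppose that $t\in[-1,2]$, and that given $x$ it has a density which is at least $\nu>0$ on $[0,1]$. Let $\Phi(f)=\E\,\phi(x,f(x))$, where $\phi$ is bounded and $1$-Lipschitz in its second argument. For every $n$ and $\eta\in(0,1]$ there is a number $m$, not depending on $S$, such that with probability at least $1-\delta$,
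\[
|\Phi(f_S)-m|\le\frac1\nu\Bigl(\frac{2k_\eta}{n}+\frac{C}{\eta^2}\sqrt{\frac{\ln(2n/\delta)}{n}}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sec4}. Dithered targets satisfy the assumption with $\nu=1/2$. The choice $\phi(x,v)=\frac12\g(x)w(v)(\E[y\mid x]-v)$ gives half of a weighted calibration error.

For instance, take dithered targets and the penalty $\lambda\|f\|_K^2$, restricted to $[0,1]$-valued functions, for any kernel with $K(x,x)\le1$. Appendix~\ref{app:sec4} shows that $\E k_\eta\le(1+1/\lambda)\eta n$. For constant $\lambda$ the dispersion is then $\tilde O(n^{-1/6})$ in probability, although the generalization gap may stay bounded away from zero. Small dispersion around a shifted mean is therefore compatible with severe overfitting.

The term $k_\eta$ cannot be deleted. Let $t$ be uniform on $[0,1]$ and independent of $x$. Let $x$ have a single atom $x_0$, of mass $1/n$. Use the $[0,1]$-valued functions that equal $f(x_0)$ outside a finite set, with tie-breaker $f(x_0)^2+\sum_x(f(x)-f(x_0))^2$. With probability at least $1/e$ the atom is sampled exactly once. On that event, the mean test prediction is uniform on $[0,1]$.

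\medskip
\noindent\textbf{Q3.} \textit{What remains for non-convex models and for other statistics?}

Let $f_\theta$ be any model whose predictions are continuous in a parameter $\theta$ from a topological space. Allow any penalty $\Omega(\theta)$ and any loss, and fix thresholds $\tau_i$ at which the losses are finite. Call $\theta$ \emph{regular} if $f_\theta(x_i)\ne\tau_i$ for all $i\le N$. Its \emph{pattern} is then $(\sgn(\tau_i-f_\theta(x_i)))_{i\le N}$. For $s\in\{\pm1\}^N$ define
\begin{equation}\label{eq:clipped}
J^s(\theta)=\Omega(\theta)+\sum_{i:\,s_i=1}\ell\bigl(\min\{f_\theta(x_i),\tau_i\},z_i\bigr)+\sum_{i:\,s_i=-1}\ell\bigl(\max\{f_\theta(x_i),\tau_i\},z_i\bigr).
\end{equation}
Let $M$ be the maximum, over $s$, of the number of patterns of regular local minimizers of $J^s$. Local minimizers are required to have finite objective value.

\begin{theorem}\label{thm:local}
Let an algorithm return a local minimizer $\theta_I$ of $J_I$, and let $v(I)$ be its pattern when it is regular. For a uniformly random split and every $A\subseteq\{\pm1\}^N$,
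\[
\Pr\bigl[\theta_I\text{ is regular and }(\sigma_i(I)v_i(I))_{i\le N}\in A\bigr]\le M\,2^{-N}|A|.
\]
Moreover, $M\le1$ if the model is $V$ with the topology of pointwise convergence, the penalty and losses are as in Definition~\ref{def:learner}, $\tau_i=t_i$, and each loss is positive away from its target. Uniqueness of minimizers is not needed.
\end{theorem}

The proof is in Appendix~\ref{app:sec4}. With binary labels and $\tau_i=0$, the theorem concerns the ordinary classifier $\sgn f_\theta$. Together with Hoeffding's inequality, it shows that the training and test confusion counts of a regular local minimizer differ by $O(\sqrt{N_\g\ln(2M|\G|/\delta)})$ in every group, with probability $1-\delta$. Since $M$ is at most the growth function of the class, this recovers the Vapnik--Chervonenkis bound up to a logarithm. Only patterns of local minima are counted, however.

\paragraph{ReLU Networks:} Consider a two-layer ReLU network with weight decay and more hidden units than training examples. A global minimizer also solves a convex problem over functions, whose penalty is a multiple of the least $\ell_1$ norm of output weights over normalized hidden units \cite{nts}. For the squared loss, the last part of Theorem~\ref{thm:local} therefore gives \eqref{eq:law} for any choice of global minimizers, provided that no residual vanishes. Here the sides are read from the residuals.

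\medskip
Three examples mark the limits of these results.

\begin{example}[Only the sign converges]
Let $x$ have no atoms, let $t\equiv r\ne0$, and run kernel ridge regression with $K(x,x')=\ind[x=x']$ and penalty $\lambda\|f\|_K^2$. Every test residual is $r$, and every training residual is $r\lambda/(1+\lambda)$. Suppose that the training average of some function of the residual converges to its test average for all convex learners and distributions. Varying $r$ and $\lambda$ shows that this function is constant on each open half-line.
\end{example}

\begin{example}[Leave-one-out magnitudes can mislead]
Let $x$ be standard Gaussian in $\R^n$, and let $t$ be $B$ times its first coordinate plus standard Gaussian noise. Use minimum-norm least squares on $n$ examples. The test residuals do not depend on $B$, while almost surely every leave-one-out residual diverges as $B\to\infty$. Theorem~\ref{thm:pop} nevertheless holds for every $B$.
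\end{example}

\begin{example}[Convexity cannot be dropped]
Let $x$ have no atoms, let $t\equiv1$, and use the squared loss. The class contains the zero function, with no penalty. It also contains each function equal to $1/2$ on a finite set and to $2$ elsewhere, with penalty $\frac34(n-\frac12)$. The zero function wins on $n-1$ examples and loses on $n$. All training and leave-one-out residuals are positive, and all test residuals are negative.
\end{example}

\section{Related Work}

We compare our results with work on generalization, on calibration, and on the combinatorics of convex programs.

\subsection{ERM Learning}

The closest statistical results are those of Campi and Garatti \cite{cg21,cg23}. Under non-degeneracy conditions, they bound the probability that a new example changes a compressed solution, from above and below, using only the size of the compression. Their bounds are free of capacity and cover margin violations of SVMs. For least squares or quantile regression, typically every new example changes the solution, so that probability is uninformative. Theorem~\ref{thm:main} needs no compression, and it gives an exact joint law over all groups.

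Stability bounds \cite{be} also avoid capacity, but they require one example to have little influence. Garg et al.\ \cite{ratt} obtain one-sided certificates from additional, randomly labeled data. Chatterjee \cite{chatterjee} proved that the error of convex least squares concentrates in fixed design with Gaussian noise. Theorem~\ref{thm:dispersion} shares his strategy of passing from concentration of an optimal value to concentration of a statistic of the optimizer. The sides then carry that concentration out of sample. Random-design results such as \cite{kpr} instead assume control of the gap between empirical and population norms.

\subsection{Multicalibration Error}

Convergence of multicalibration error is studied through capacity in \cite{shabat,rosenberg} and through information measures in \cite{futami}. Carrell et al.\ \cite{carrell} study the calibration generalization gap empirically. The optimal sample complexity of \emph{learning} a multicalibrated predictor was found in \cite{clnr,nr}. Our problem, like that of \cite{rosenberg}, is to measure the calibration of a predictor trained by a given method.

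Quantile regression under-covers in high dimension \cite{bai}. Training-conditional guarantees for group-wise coverage depend on the dimension of the class that is fitted \cite{jung,duchi}. Full conformal prediction and the jackknife+ have no general training-conditional guarantee \cite{bian}, although stability restores one \cite{liang}. Gibbs et al.\ \cite{gcc} connect leave-one-out coverage to the dual variables of quantile regression, and prove consistency when dimension and sample size grow proportionally. For leave-one-out coverage, Corollary~\ref{cor:coverage} gives a finite-sample bound in any dimension, for every feature distribution and every convex learner.

\subsection{Unique Sink Orientations}\label{sec:uso}

For kernel ridge regression, the multipliers and test residuals of a split form a basic solution of a linear complementarity problem with a positive definite matrix. In that case Theorem~\ref{thm:main}(a) amounts to the partition theorem of Samelson, Thrall and Wesler \cite{stw}, in the cube form of Stickney and Watson \cite{sw}. Szab\'o and Welzl \cite{szw} developed such bijections in the theory of unique sink orientations. G\"artner and Schurr \cite{gs} obtained them from smooth strictly convex programs. We identify the cube with the set of train--test splits, give a direct proof that allows nonsmooth and infinite losses, and derive the statistical consequences.

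\section{Conclusion and Future Work}

For a convex learner, the train--test discrepancy of the sides has a law that does not depend on the predictor class. This yields estimates of calibration from the training labels at rates free of capacity, even under interpolation.

Several questions remain. Our capacity-free bounds do not cover the logistic loss, nor the threshold-zero classifiers trained on unmodified binary labels in \cite{rosenberg}. For those, Theorem~\ref{thm:local} reduces the problem to counting local minima, and bounds on $M$ for practical models would be valuable. We also do not know whether the exponents in Theorems~\ref{thm:smooth} and~\ref{thm:dispersion} are optimal, or whether the factor $\ln n$ in Theorem~\ref{thm:pop} is needed.

\begin{thebibliography}{99}
\bibitem{hkrr} \'U. H\'ebert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
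\bibitem{shabat} E. Shabat, L. Cohen, and Y. Mansour. Sample complexity of uniform convergence for multicalibration. \emph{NeurIPS}, 2020.
\bibitem{rosenberg} H. Rosenberg, R. Bhattacharjee, K. Fawaz, and S. Jha. An exploration of multicalibration uniform convergence bounds. arXiv:2202.04530, 2022.
\bibitem{gcc} I. Gibbs, J. Cherian, and E. Cand\`es. Correcting the coverage bias of quantile regression. Preprint, 2025.
\bibitem{cg21} M. Campi and S. Garatti. A theory of the risk for optimization with relaxation and its application to support vector machines. \emph{JMLR}, 22, 2021.
\bibitem{cg23} M. Campi and S. Garatti. Compression, generalization and learning. \emph{JMLR}, 24, 2023.
\bibitem{lowdegree} P. Gopalan, M. Kim, M. Singhal, and S. Zhao. Low-degree multicalibration. \emph{COLT}, 2022.
\bibitem{gw} P. Groeneboom and J. Wellner. \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser, 1992.
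\bibitem{nts} B. Neyshabur, R. Tomioka, and N. Srebro. In search of the real inductive bias: On the role of implicit regularization in deep learning. \emph{ICLR Workshop}, 2015.
\bibitem{be} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem{ratt} S. Garg, S. Balakrishnan, J. Z. Kolter, and Z. Lipton. RATT: Leveraging unlabeled data to guarantee generalization. \emph{ICML}, 2021.
\bibitem{chatterjee} S. Chatterjee. A new perspective on least squares under convex constraint. \emph{Annals of Statistics}, 42, 2014.
\bibitem{kpr} G. Kur, E. Putterman, and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. \emph{NeurIPS}, 2023.
\bibitem{futami} F. Futami and M. Fujisawa. Information-theoretic generalization for set-input optimization-valued objectives. arXiv:2611.10362, 2026.
\bibitem{carrell} A. M. Carrell, N. Mallinar, J. Lucas, and P. Nakkiran. The calibration generalization gap. arXiv:2210.01964, 2022.
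\bibitem{clnr} N. Collina, J. Lu, G. Noarov, and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
\bibitem{nr} G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
\bibitem{bai} Y. Bai, S. Mei, H. Wang, and C. Xiong. Understanding the under-coverage bias in uncertainty estimation. \emph{NeurIPS}, 2021.
\bibitem{jung} C. Jung, G. Noarov, R. Ramalingam, and A. Roth. Batch multivalid conformal prediction. \emph{ICLR}, 2023.
\bibitem{duchi} J. Duchi. A few observations on sample-conditional coverage in conformal prediction. Preprint, 2025.
\bibitem{bian} M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. \emph{Electronic Journal of Statistics}, 17, 2023.
\bibitem{liang} R. Liang and R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. \emph{Annals of Statistics}, 2025.
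\bibitem{stw} H. Samelson, R. Thrall, and O. Wesler. A partition theorem for Euclidean $n$-space. \emph{Proceedings of the AMS}, 9, 1958.
\bibitem{sw} A. Stickney and L. Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. \emph{Mathematics of Operations Research}, 3, 1978.
\bibitem{szw} T. Szab\'o and E. Welzl. Unique sink orientations of cubes. \emph{FOCS}, 2001.
\bibitem{gs} B. G\"artner and I. Schurr. Linear programming and unique sink orientations. \emph{SODA}, 2006.
\end{thebibliography}

\appendix

\section{Proof of Main Theorem}\label{app:main}

Say that $f$ is \emph{optimal} for an objective $J$ on a set if it minimizes the pair $(J,\Omega_0)$ there in lexicographic order. We need one lemma.

\begin{lemma}\label{lem:local}
Let $J$ be convex on a finite-dimensional convex set $\mathcal K\subseteq V$, and let $J(f)<\infty$. If $f$ is optimal on a neighborhood of $f$ in $\mathcal K$, then it is optimal on $\mathcal K$.
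\end{lemma}

\begin{proof}
Suppose that $f'\in\mathcal K$ is better than $f$. If $J(f')<J(f)$, then $J<J(f)$ on the segment $(f,f']$. Otherwise $J(f')=J(f)$ and $\Omega_0(f')<\Omega_0(f)$, so $J\le J(f)$ and $\Omega_0<\Omega_0(f)$ on that segment. In both cases there are better points arbitrarily close to $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (a).} Let $\mathcal K$ be the convex hull of the $2^N$ functions $f_I$. It is a compact convex subset of a finite-dimensional space. Define the one-sided losses
\[
\ell_i^{+1}(f)=\ell\bigl(\min\{f(x_i),t_i\},z_i\bigr),\qquad
\ell_i^{-1}(f)=\ell\bigl(\max\{f(x_i),t_i\},z_i\bigr).
\]
They are nonnegative and lower semicontinuous. They are convex because $\ell(\cdot,z_i)$ is convex and minimized at $t_i$. Note that $\ell_i^{s_i}(f)$ equals $\ell(f(x_i),z_i)$ if $s_i(t_i-f(x_i))\ge0$, and equals zero otherwise.

Fix $s\in\{\pm1\}^N$ and let $J^s=\Omega+\sum_i\ell_i^{s_i}$. This objective is lower semicontinuous on $\mathcal K$ and finite at $f_{[N]}$, and $\Omega_0$ is continuous on $\mathcal K$. So some $f$ is optimal for $J^s$ on $\mathcal K$. Put
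\[
I=\{i:\ s_i(t_i-f(x_i))\ge0\}.
\]

We claim that $f$ is optimal on $\mathcal K$ for every convex $J$ with
\begin{equation}\label{eq:sandwich}
\Omega+\sum_{i\in I}\ell_i^{s_i}\ \le\ J\ \le\ J_I .
\end{equation}
Indeed, for $i\notin I$ the inequality $s_i(t_i-f(x_i))<0$ is strict, so $\ell_i^{s_i}$ vanishes near $f$. Hence $J\ge J^s$ near $f$. Also $J_I(f)=J^s(f)$, so $J(f)=J^s(f)$. Thus $f$ is optimal for $J$ near $f$, and Lemma~\ref{lem:local} proves the claim.

Take $J=J_I$. Since $f_I\in\mathcal K$ is the unique optimum, $f=f_I$. For $i\notin I$ this gives $u_i(I)=-s_i$.

Now let $i\in I$, and suppose that $u_i(I)=-s_i$. Then the nonnegative function $\ell_i^{s_i}$ vanishes at $f_{I\setminus\{i\}}$. So $f_{I\setminus\{i\}}$ is the unique optimum of $J=J_{I\setminus\{i\}}+\ell_i^{s_i}$. This $J$ satisfies \eqref{eq:sandwich}, so $f=f_{I\setminus\{i\}}$. But then $s_i(t_i-f(x_i))<0$, which contradicts $i\in I$. By general position the side is $\pm1$, so $u_i(I)=s_i$.

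We have found a split with $\sigma_i(I)u_i(I)=s_i$ for every $i$. The map in (a) is therefore onto. Its domain and range both have $2^N$ elements, so it is a bijection.

\emph{Part (c).} Given a split, apply the construction to its image $s$. By (a), the construction returns the same split $I$. For $i\in I$ we then have $u_i(I)(t_i-f_I(x_i))=s_i(t_i-f(x_i))\ge0$.

\emph{Part (b).} The left side of \eqref{eq:identity} is affine in each of the $2N$ numbers $w_i(\pm1)$ separately. It therefore suffices to treat values in $\{0,1\}$. Let $A$ be the set of indices with $w_i\equiv1$, let $B$ be the set with $w_i\equiv0$, and let $F$ be the rest. For $i\in F$ we have $w_i(u)=\ind[u=s_i]$ for some sign $s_i$.

The sum now counts the splits $I$ with $A\subseteq I$, $I\cap B=\emptyset$, and $\sigma_i(I)u_i(I)=s_i$ for all $i\in F$. Add the losses of the examples in $A$ to the penalty, and discard $B$. This gives a convex learner on a dataset indexed by $F$, still in general position. By (a), there is exactly one such split.
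\end{proof}

\section{Two-sided Population Bounds}\label{app:pop}

\begin{proof}[Proof of Theorem~\ref{thm:pop}(a)]
First let $\g=\mathcal X$, and put $k=n\hat p$. Fix $\alpha,\beta\ge0$ and draw an i.i.d.\ dataset of size $N>\max\{n,\alpha,\beta\}$. Apply \eqref{eq:identity} with $w_i(u)=\alpha/N$ if $(z_i,u)\in E$, and $w_i(u)=\beta/N$ otherwise. Keep only the terms with $|I|=n$ and take expectations. All these terms have the same expectation, and the test examples are i.i.d.\ given the training examples. Hence, with $0^0=1$,
\[
\binom NnN^{-n}\,\E\Bigl[\alpha^k\beta^{n-k}\Bigl(1-\frac{\alpha p+\beta(1-p)}N\Bigr)^{N-n}\Bigr]\le1 .
\]
Letting $N\to\infty$, bounded convergence gives
\begin{equation}\label{eq:moment}
\E\bigl[\alpha^k\beta^{n-k}e^{-\alpha p-\beta(1-p)}\bigr]\le n!\le e\sqrt n\,n^ne^{-n}.
\end{equation}

Fix $r>0$ and $j\in\{0,\dots,n-1\}$. Let $p_j\in(j/n,1)$ solve $n\kl(j/n\,\|\,p_j)=r$. Choose $\alpha=j/p_j$ and $\beta=(n-j)/(1-p_j)$, so that $\alpha^j\beta^{n-j}=n^ne^r$. Since $\alpha<\beta$, we have $\alpha p+\beta(1-p)\le n$ whenever $p\ge p_j$. So \eqref{eq:moment} gives
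\[
\Pr[k=j,\ p\ge p_j]\le e\sqrt n\,e^{-r}.
\]
Summing over $j$ bounds the probability that $\hat p<p$ and $n\kl(\hat p\|p)>r$. The case $\hat p>p$ follows by replacing $E$ with its complement. The total is at most $2en^{3/2}e^{-r}\le6n^{3/2}e^{-r}$.

For a general group, condition on which training examples lie in $\g$ and on the values of the others. Add the losses of the others to the penalty. The remaining $n_\g\le n$ examples are i.i.d.\ from $\D$ conditioned on $\g$. Almost surely, this distribution is in general position for the new learner. The case already proved applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}(b)]
Draw $2n$ i.i.d.\ examples and an independent uniform split, and let
\[
T=\sup_{a\in\mathcal A}\Bigl|\sum_{i=1}^{2n}\sigma_i(I)u_i(I)\,a(z_i)\Bigr|.
\]
By Theorem~\ref{thm:main}(a), applied conditionally on the dataset, $T$ has the law of $\sup_a|\sum_{i\le2n}s_ia(z_i)|$. This variable has mean at most $2n\Rad_n(\mathcal A)$, and changing one pair $(s_i,z_i)$ changes it by at most $2$. With $r=\ln(4\sqrt n/\delta)$, McDiarmid's inequality gives
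\[
\Pr\bigl[T>2n\Rad_n(\mathcal A)+2\sqrt{nr}\bigr]\le e^{-r}.
\]
The event $|I|=n$ has probability at least $1/(2\sqrt n)$, so conditionally on it the failure probability is at most $\delta/2$. Under this conditioning the training set $S$ and the test set are independent samples from $\D^n$. Also, $T/n$ is the largest difference between their averages of $a\cdot u$.

Given $S$, the function $u_S$ is fixed and almost surely takes values $\pm1$. Multiplying by it does not change the Rademacher complexity of $\mathcal A$. By symmetrization and McDiarmid's inequality, with probability $1-\delta/2$ all test averages are within $2\Rad_n(\mathcal A)+\sqrt{2\ln(2/\delta)/n}$ of their expectations. Adding the two bounds completes the proof.
\end{proof}

\section{Bounds and Algebra for Section~\ref{sec:main}}\label{app:sec3}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
Apply Theorem~\ref{thm:pop}(a) to each group with $E=\{u=-1\}$. Then use a union bound and Pinsker's inequality $\kl(\hat p\|p)\ge2(\hat p-p)^2$. For the sample complexity, the Chernoff bound gives $n_\g\ge\gamma n/2$ for all groups, except with probability $|\G|e^{-\gamma n/8}$.
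\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
A new example with label $\hat y$ has side $-\hat y$ exactly when $\hat yf_S(x)>1$. So for $E=\{y=\hat y,\ u=-\hat y\}$ we have $p=\Pr[y=h(x)=\hat y\mid x\in\g]\le q$, and $\mathrm c(h,\g,\hat y)=2\hat y(1-p/q)$.

By Theorem~\ref{thm:pop}(a) and a union bound, $\kl(\hat p\|p)\le L/n_\g$ for all $2|\G|$ categories. The standard inequality $\kl(\hat p\|p)\ge(\hat p-p)^2/(2\max\{\hat p,p\})$ then gives $|\hat p-p|\le\sqrt{2pL/n_\g}+2L/n_\g$. Multiply by $2/q$ and use $p\le q$. The sample complexity follows as in Corollary~\ref{cor:coverage}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Given $(x,y)$, the target has no atoms and has density $1/2$ on $[0,1]$. In particular, general position holds and $1-u_S(z)=2\cdot\ind[t<f_S(x)]$ almost surely. On $[0,1]$, the function $a_w$ is the derivative in $t$ of $w(t)(y-t)$. Therefore
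\[
\E\bigl[w(0)y+(1-u_S(z))a_w(z)\bigm|x,y\bigr]
=w(0)y+\int_0^{h(x)}\frac{d}{dv}\bigl(w(v)(y-v)\bigr)\,dv
=w(h(x))(y-h(x)).
\]
So the average that defines $\widehat{\smc}(\g)$ is the training version of $\E[\g(x)w(h(x))(y-h(x))]$.

Let $\mathcal A_\g=\{\g a_w:w\in W_k\}$, whose members are bounded by $2$. On each of the $k$ intervals $B_j$ between knots, $w'$ is a constant in $[-1,1]$. The term $w'(t)(y-t)$ thus contributes to $\Rad_n(\mathcal A_\g)$ at most
\[
\sum_{j=1}^k\E\Bigl|\frac1n\sum_is_i\,\g(x_i)(y_i-t_i)\ind[t_i\in B_j]\Bigr|
\le\sum_{j=1}^k\sqrt{\frac{\Pr[t\in B_j]}n}\le\sqrt{\frac kn}.
\]
The term $w(t)=w(0)+\int_0^1w'(v)\ind[v<t]\,dv$ contributes at most $2/\sqrt n$. Hence $\Rad_n(\mathcal A_\g)\le(\sqrt k+2)/\sqrt n$.

The average has three parts, namely $\g\,w(0)y$, $\g a_w$ and $-u\g a_w$. Control the first by Hoeffding's inequality, the second by symmetrization and McDiarmid's inequality, and the third by Theorem~\ref{thm:pop}(b) for $\frac12\mathcal A_\g$. After a union bound over groups, the total error is at most $C\sqrt{(k+\ln(2n|\G|/\delta))/n}$ for all $\g$ and all $w\in W_k$.

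Finally, each $w\in W$ is within $1/k$ of its piecewise linear interpolant, which lies in $W_k$. Restricting to $W_k$ therefore changes $\smc(h,\g)$ by at most $1/k$. Substituting $k=\lceil n^{1/3}\rceil$ proves the theorem.
\end{proof}

\section{Bounds and Algebra for Section~\ref{sec:eval}}\label{app:sec4}

\begin{proof}[Proof of Theorem~\ref{thm:dispersion}]
We first express $\Phi(f_S)$ as a training statistic. Let $\pi(t\mid x)$ be the density of the target, and put
\[
a(z)=\nu\,\ind[0\le t\le1]\,\frac{\partial_v\phi(x,t)}{\pi(t\mid x)},\qquad
T(f)=\sum_{i=1}^na(z_i)\ind[t_i<f(x_i)].
\]
Then $|a|\le1$, and $\E\,a(z)\ind[t<f(x)]=\nu(\Phi(f)-\Phi(0))$ for every $[0,1]$-valued $f$.

By Theorem~\ref{thm:main}(c), $\ind[t_i<f_S(x_i)]=(1-u_i)/2$ unless the $i$th residual is zero. At most $k_\eta$ residuals are zero. Apply Hoeffding's inequality to $a$, and Theorem~\ref{thm:pop}(b) to the class $\{a\}$. With probability $1-\delta/2$,
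\begin{equation}\label{eq:transfer}
\Bigl|\nu\bigl(\Phi(f_S)-\Phi(0)\bigr)-\frac{T(f_S)}n\Bigr|\le\frac{k_\eta}n+C\sqrt{\frac{\ln(2n/\delta)}n}.
\end{equation}

Next we show that $T(f_S)$ concentrates. Let $J$ be the training objective, and let $d(f)=\sum_i(f(x_i)-f_S(x_i))^2$. The function $J-d$ is convex and has the same directional derivatives at $f_S$ as $J$. So it is minimized at $f_S$, which gives $d(f)\le J(f)-J(f_S)$.

If the $i$th indicators in $T(f)$ and $T(f_S)$ differ, then $|f(x_i)-f_S(x_i)|\ge|t_i-f_S(x_i)|$. Therefore
\[
|T(f)-T(f_S)|\le k_\eta+\frac{d(f)}{\eta^2}\le k_\eta+\frac{J(f)-J(f_S)}{\eta^2}.
\]
Define $U=\inf_f\bigl(J(f)+\eta^2T(f)\bigr)-\inf_fJ(f)$. The last display bounds $U$ from below, and the choice $f=f_S$ bounds it from above:
\begin{equation}\label{eq:value}
T(f_S)-k_\eta\le U/\eta^2\le T(f_S).
\end{equation}
All losses lie in $[0,4]$. Replacing one example thus changes the two infima by at most $6$ and $4$. By McDiarmid's inequality, $|U-\E U|\le10\sqrt{n\ln(4/\delta)/2}$ with probability $1-\delta/2$. Combining this with \eqref{eq:transfer} and \eqref{eq:value} proves the theorem, with $m=\Phi(0)+\E U/(\nu\eta^2n)$.
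\end{proof}

\paragraph{Small residuals for kernel machines.} Let $r$ and $r'$ be the training and leave-one-out residuals of example $i$, and put $\Delta=|r-r'|$. Since $K(x,x)\le1$, the two predictors are at least $\Delta$ apart in $\|\cdot\|_K$. Adding the strong convexity inequalities for the two objectives gives $r'^2-r^2\ge(2\lambda+1)\Delta^2$. Also $r'^2\le(|r|+\Delta)^2$. Hence $\Delta\le|r|/\lambda$, and $|r'|\le(1+1/\lambda)|r|$. Given $x_i$ and the other examples, the dithered target has density at most $1/2$. So $\Pr[|r|\le\eta]\le(1+1/\lambda)\eta$, as claimed.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Suppose that $\theta_I$ is regular, and put $s_i=\sigma_i(I)v_i(I)$. By continuity, the pattern is constant near $\theta_I$. In that neighborhood, the $i$th term of \eqref{eq:clipped} is the ordinary loss if $i\in I$, and is the constant $\ell(\tau_i,z_i)$ if $i\notin I$. So $J^s$ and $J_I$ differ there by a constant, and $\theta_I$ is a regular local minimizer of $J^s$.

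For each $s$ there are therefore at most $M$ possible patterns $v(I)$. The pair $(s,v(I))$ determines $I$. Thus at most $M|A|$ splits satisfy the event.

Under the additional hypotheses, $J^s$ is convex, so its local minimizers are global. Suppose that two regular minimizers have patterns that differ at $i$. The objective $J^s$ is constant on the segment between them, so each of its convex summands is affine there. But the $i$th summand vanishes on a subsegment of positive length and is positive at one endpoint. This is impossible, so $M\le1$.
\end{proof}

\end{document}
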